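# Intractability of Clipped Expectation Propagation in Linear Models with Spike-and-slab Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation propagation (EP) can generate negative site precisions in the linear regression model with spike-and-slab priors, and implementations commonly clip them. We show that clipping changes the computational complexity of the method. For designs with unit-norm columns there is an explicit noise threshold. Below it, finding an approximate fixed point of clipped EP is PPAD-complete, even at constant accuracy and for fixed, well-conditioned designs. Above it, clipping is never needed. By contrast, unclipped EP reaches an approximate fixed point after polynomially many convex programs at every noise level. A better way of enforcing positivity does not help: every piecewise smooth site update that matches means and keeps precisions non-negative is PPAD-hard, unless its precisions ignore the targets altogether.

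## 1 Introduction

Expectation propagation (EP) approximates a posterior distribution by replacing each intractable factor with a Gaussian site [1]. The usual iteration need not converge. However, its fixed points are the stationary points of an energy function, and double loop algorithms decrease this function at every step [2, 3, 4]. For belief propagation, the analogous energy leads to a polynomial-time approximation scheme for the fixed point equations of sparse binary models [5]. A general understanding of convergence for EP and its variants has been listed as an open problem [6].

When the factors are not log-concave, the site precisions can be negative, and EP is often modified to prevent this [7]. In the linear regression model with spike-and-slab priors (LRMSSP), the standard modification matches the mean and clips the precision at a small floor [8, 9]. Hernández-Lobato and Hernández-Lobato [10] observed that EP with positivity constraints can fail to converge in this model for every damping factor that they tried. They proposed a double loop algorithm, PC-EP, which imposes the constraints inside the energy. Their work raises a basic question. Is there an efficient convergent algorithm for the fixed points of EP with positive sites?

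We prove that there is none, unless every problem in PPAD can be solved in polynomial time. PPAD is the class for which computing Brouwer fixed points and Nash equilibria is complete [11]. Hardness sets in exactly at the noise level at which clipping can first occur, and it is caused by the clipping, since unclipped EP remains tractable. We also classify all piecewise smooth updates that match means and keep precisions non-negative. Either the approximate covariance does not depend on the targets, or the fixed point problem is PPAD-hard. We know of no earlier hardness result for the fixed points of EP.

The proof rests on a failure of reciprocity. In the exact posterior and in unclipped EP, the response of one mean to a field on a second coefficient equals the response of the second to the first. Clipping breaks this symmetry. We cancel the symmetric part of the response with a direct coupling, which leaves a one-way wire, and we amplify its signal with a group of coefficients tuned to a mean-field critical point. The cancellation is borrowed from electrical networks, where a gyrator [12] and a reciprocal element form an isolator. The link between symmetric couplings and energy functions is familiar from Hopfield networks [13]. The reduction starts from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [14].

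## 2 The Regression Model and its Site Update Rules

Let $X$ be an $n\times d$ design matrix and let $y$ equal $Xw$ plus Gaussian noise of variance $\sigma^2$. The coefficients are independent with prior $f=p_s\mathcal N(0,v_s)+(1-p_s)\delta_0$, where $0<p_s<1$. The parameters $p_s$, $v_s$ and $\sigma^2$ are fixed rationals. We take as input

$$J=X^{\mathsf T}X/\sigma^2,\qquad h=X^{\mathsf T}y/\sigma^2 .$$

Every pair with $J\succ0$ arises in this way, from $X=\sigma J^{1/2}$ and $y=\sigma J^{-1/2}h$.

EP replaces $f(w_i)$ by a site $\exp(\gamma_iw_i-\lambda_iw_i^2/2)$. With $\Lambda=\operatorname{diag}(\lambda)$, the approximation is $\mathcal Q=\mathcal N(m,C)$, where $C=(J+\Lambda)^{-1}\succ 0$ and $m=C(h+\gamma)$. Dividing the $i$-th marginal by its site gives the cavity $\exp(a_i^{\mathcal Q}w_i-\tau_i^{\mathcal Q}w_i^2/2)$. A Schur complement and the identity $(J+\Lambda)m=h+\gamma$ give

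$$\tau_i^{\mathcal Q}=\frac1{C_{ii}}-\lambda_i=J_{ii}-J_{i,-i}\big((J+\Lambda)_{-i,-i}\big)^{-1}J_{-i,i},\qquad a_i^{\mathcal Q}=h_i-(Jm)_i+\tau_i^{\mathcal Q}m_i. \tag{1}$$

In particular, $\tau_i^{\mathcal Q}\le J_{ii}$. For $\tau>-1/v_s$, the tilted distribution proportional to $e^{aw-\tau w^2/2}f(dw)$ has mean and variance

$$M_f=\pi sa,\qquad V_f=\partial_aM_f=\pi s+\pi(1-\pi)s^2a^2, \tag{2}$$

where

$$s=\frac1{\tau+1/v_s},\qquad \frac{\pi}{1-\pi}=e^{sa^2/2-\Theta},\qquad \Theta=\log\Big(\frac{1-p_s}{p_s}\sqrt{v_s/s}\Big).$$

The function $V_f(\cdot,\tau)$ is analytic and non-constant, and it tends to $s$ as $|a|\to\infty$. We need three further facts. First, both sides of

$$M_f\,\partial_aM_f+\partial_\tau M_f=-\tfrac12\,\partial_aV_f \tag{3}$$

equal $-\frac12$ times the third tilted cumulant. Second, for large $\tau$ we have $V_f=s(1+\Theta)/2$ at the point where $\pi=1/2$. Hence

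$$\tau\big(\sup\nolimits_aV_f-\inf\nolimits_aV_f\big)\ge\tau s(\Theta-1)/2\to\infty\quad\text{as }\tau\to\infty. \tag{4}$$

Third, if $\tau\le T$ and $T\ge0$, then $V_f\ge\pi s$ gives

$$V_f\ge\underline v:=p_sv_s(1+Tv_s)^{-3/2}. \tag{5}$$

A *rule* is a pair of continuous functions $(M,\ell)$ of the cavity parameters $(a,\tau)$, defined at least for $\tau>0$. It sets the site precision to $\ell$ and the marginal mean to $M$, so that the new marginal variance is $V=1/(\tau+\ell)$. The rule *matches means* if $M=M_f$. Two such rules are

$$\text{exact: }\ \ell_f=1/V_f-\tau,\qquad\qquad\text{clipped: }\ \ell=\max(\ell_f,\lambda_0),$$

where $\lambda_0\in[0,1/v_s)$ is a fixed rational floor. The clipped rule is the usual Kullback–Leibler (KL) projection under the constraint $\lambda_i\ge\lambda_0$.

Sites $(\gamma,\lambda)$ with $J+\Lambda\succ0$ form an *$\epsilon$-fixed point* if, for each $i$, there is a pair $(a_i,\tau_i)$ such that

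$$|a_i-a_i^{\mathcal Q}|,\quad|\tau_i-\tau_i^{\mathcal Q}|,\quad|m_i-M(a_i,\tau_i)|,\quad|\lambda_i-\ell(a_i,\tau_i)|\ \le\ \epsilon. \tag{6}$$

This notion does not depend on damping or on the update schedule. It holds whenever no undamped update would move a marginal mean or a site precision by more than $\epsilon$.

Let $p_\tau$ be the density of $f*\mathcal N(0,1/\tau)$. Since $(\log p_\tau)''(a/\tau)=\tau^2V_f-\tau$, we have $\ell_f(\cdot,\tau)\ge0$ if and only if $p_\tau$ is log-concave. Further Gaussian convolution preserves log-concavity [15]. The condition is closed in $\tau$, holds for small $\tau$ because $V_f$ is bounded on $\mathbb R\times[0,1]$, and fails for large $\tau$ by (4). It therefore holds exactly on an interval $(0,\tau_c]$, and we put $\sigma_c=\tau_c^{-1/2}$. For the prior used in [10], $p_s=0.2$ and $v_s=1$, one finds $\sigma_c\approx0.9$.

We call a rule *hard* if the following holds for some constant $\epsilon>0$. There is a polynomial-time computable sequence of matrices $J_1,J_2,\dots$ such that it is PPAD-hard to find an $\epsilon$-fixed point, given $J_k$ and a vector $h$ with bounded entries. The matrices have bounded entries and boundedly many non-zero entries per row, and they are diagonally dominant with a uniform margin. Thus the difficulty is carried by the targets, and preprocessing the design cannot remove it unless PPAD has polynomial-size circuits.

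**Theorem 1.** *Suppose that the columns of $X$ have unit norm.*

*(a) If $\sigma<\sigma_c$, the clipped rule is hard. For small constant $\epsilon$, finding an $\epsilon$-fixed point when $J\succ0$ is PPAD-complete.*

*(b) If $\sigma>\sigma_c$ and $\lambda_0=0$, an $\epsilon$-fixed point of the clipped rule is obtained by solving $\operatorname{poly}(d,\|y\|,1/\epsilon)$ convex programs. For the exact rule this is true at every $\sigma$.*

A rule is *piecewise smooth* if, for each $\tau>0$, the function $\ell$ is $C^1$ near $(a,\tau)$ for all $a$ outside a locally finite set.

**Theorem 2.** *Consider a piecewise smooth rule on $\tau>0$ that matches means and has $\ell\ge0$.*

*(a) If $\ell$ depends on $a$, the rule is hard.*

*(b) If $\ell$ does not depend on $a$ and $J\succ0$, the site precisions of a fixed point can be determined from $X$ alone. Given these, gradient descent finds an $\epsilon$-fixed point for any $y$ in $\operatorname{poly}(d,\|J\|,\|y\|,1/\epsilon)$ steps.*

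## 3 Hardness of Rules with Non-negative Precisions

Both hardness statements follow from a criterion that does not mention the prior. Put $B=M\partial_aM+\partial_\tau M$ and consider three conditions.

- **Positivity.** We have $\ell\ge0$, the function $M$ is $C^1$, and $|M|\le|a|/\tau+O(1)$ uniformly for $\tau$ in compact subsets of $(0,\infty)$.
- **Gain.** For some $t_0>0$, the function $M(\cdot,t_0)$ is analytic and its derivative attains a maximum $1/\kappa>1/t_0$, at a point $\bar a_0$.
- **Non-reciprocity.** There are points $\bar z_j=(\bar a_j,t_j)$ with $t_j>0$, $j=1,2$, near which $\ell$ is $C^1$ and for which $B(\bar z_1)\,\partial_aV(\bar z_2)\ne B(\bar z_2)\,\partial_aV(\bar z_1)$.

**Theorem 3.** *A rule that satisfies these three conditions is hard. The hard instances have exact fixed points. Their diagonal entries are $t_0,t_1,t_2$, rounded if these are irrational.*

### 3.1 From Circuits to Networks

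An instance of Pure-Circuit is a set of nodes, each the output of exactly one gate. Cycles are allowed. One must assign values in $\{0,1,\bot\}$, of which $0$ and $1$ are called pure, subject to two kinds of gate.

- A NOR gate has two inputs. Its output is $1$ if both are $0$, and it is $0$ if either is $1$.
- A PURIFY gate has one input and two outputs. At least one output is pure, and both equal the input if the input is pure.

This problem is PPAD-complete [14, Theorem 2.1].

By a *network* we mean a loopless directed graph with in-degrees and out-degrees at most two, signs $c_e=\pm1$ on the edges, and biases $b_u\in\{0,\pm\frac12,\pm1\}$ on the vertices. Given an odd $r\ge3$, an *$\eta$-solution* is a vector $\xi$ with

$$\Big|\xi_u^{\,r}-b_u-\sum_{e=(v\to u)}c_e\,\xi_v\Big|\le\eta\quad\text{for all }u. \tag{7}$$

**Lemma 4.** *For each odd $r\ge3$ there are $\eta>0$ and a polynomial-time computable sequence of signed graphs such that, given one of them and the biases, finding an $\eta$-solution is PPAD-hard.*

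*Proof.* We first make the circuit depend only on its size. Allow control nodes, which have no inputs and a prescribed pure value. A NOR gate with a control $0$ is a NOT gate, which also gives OR, and a tree of PURIFY gates copies a pure value.

Take $k$ NOR gates and $k$ PURIFY gates, with outputs $o_1,\dots,o_{3k}$. Feed each of their inputs by a selector, namely the OR over $j$ of $\mathrm{NOR}(\mathrm{NOT}\,o_j,\ \mathrm{control}_j)$. If one control is $0$ and the others are $1$, the selector reproduces the chosen $o_j$ whenever that value is pure. This is all that the gate constraints require. Hence any instance with at most $k$ gates is encoded by the controls alone. With copying trees, each node feeds at most one gate.

Now replace each node by a directed path of $L\ge2$ vertices, with signs $+1$ and with zero biases after the first vertex. Let $o$ be the value at the last vertex, and let $q=b_u+\sum c_e\xi_v$ be the input at the first vertex. In terms of the final values $o',o''$ of the paths that feed the gate, choose

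- $q=-o'-o''-1$ for the output of a NOR gate;
- $q=o'+\frac12$ and $q=o'-\frac12$ for the two outputs of a PURIFY gate;
- $q=1$ or $q=-1$ for a control with value $1$ or $0$.

If $\eta\le1$, then $\|\xi\|_\infty^r\le2\|\xi\|_\infty+2$. So $\|\xi\|_\infty\le2$ and $|q|\le5$. When $\eta=0$ we have $o=\operatorname{sgn}(q)|q|^{1/r^L}$. Take $L$ large and then, by uniform continuity, $\eta$ small. We obtain $|o|\le1.1$ always, $o\ge0.9$ if $q\ge0.4$, and $o\le-0.9$ if $q\le-0.4$.

Decode $o\ge0.9$ as $1$, $o\le-0.9$ as $0$, and anything else as $\bot$. A NOR gate has $q\ge0.8$ if both inputs are $0$, and $q\le-0.8$ if one is $1$. For a PURIFY gate, at least one of the two values of $q$ has modulus at least $\frac12$. If $|o'|\ge0.9$, both have the sign of $o'$ and modulus at least $0.4$. Thus all gates are satisfied. ∎

### 3.2 Two Sites with an Asymmetric Response

Consider $d=2$, with $J=\left(\begin{smallmatrix}t_1&g\\ g&t_2\end{smallmatrix}\right)$ and $h=H$. Write $z=(a_1,\tau_1,a_2,\tau_2)$, $m_j=M(a_j,\tau_j)$ and $U_j=1/(t_j+\ell(a_j,\tau_j))$. By (1), the fixed point equations are

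$$a_1=H_1-gm_2-g^2U_2m_1,\qquad\tau_1=t_1-g^2U_2, \tag{8}$$

together with the same equations with $1$ and $2$ exchanged. We abbreviate them as $z=\Phi(z,H)$.

Fix a closed ball $\mathcal B$ of radius $r_0$ around $(\bar z_1,\bar z_2)$ on which $\Phi$ is $C^1$, and put $\bar a=(\bar a_1,\bar a_2)$. On $\mathcal B$ we have $\Phi=(H_1,t_1,H_2,t_2)+O(g)$ in the $C^1$ norm. So for small $g$ and $|H-\bar a|\le r_0/2$, the map $\Phi(\cdot,H)$ sends $\mathcal B$ into itself and is a $\frac12$-contraction. Its fixed point $z(H)$ is a $C^1$ function of $H$. Let $\mu(H)=(m_1,m_2)$ be the resulting means, and let $\chi$ be the Jacobian of $\mu$ at $\bar a$.

**Lemma 5.** *For all small $g\ne0$, the number $\omega=\chi_{12}-\chi_{21}$ is non-zero.*

*Proof.* Differentiate (8) at $H=\bar a$. With $P_j=\partial_aM$ and $B_j=B$ evaluated at the $j$-th cavity,

$$dm_1=P_1\big(dH_1-g\,dm_2-g^2U_2\,dm_1\big)-g^2B_1\,dU_2 .$$

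As $g\to0$, we have $B_1\to B(\bar z_1)$ and $dU_2\to\partial_aV(\bar z_2)\,dH_2$. The same holds with the indices exchanged. Put $P=\operatorname{diag}(P_1,P_2)$ and $S=\left(\begin{smallmatrix}g^2U_2&g\\ g&g^2U_1\end{smallmatrix}\right)$. Then

$$\chi=(I+PS)^{-1}P-g^2\begin{pmatrix}0&B(\bar z_1)\,\partial_aV(\bar z_2)\\ B(\bar z_2)\,\partial_aV(\bar z_1)&0\end{pmatrix}+o(g^2).$$

The first term equals its transpose $P(I+SP)^{-1}$. By non-reciprocity, the second term is not symmetric. ∎

### 3.3 Construction of the Regression Problem

The amplifier is described by

$$\phi(\alpha)=M(\bar a_0+\alpha,t_0)-M(\bar a_0,t_0),\qquad\psi(\alpha)=\alpha-\kappa\phi(\alpha).$$

By the gain condition, $\psi$ is analytic and non-decreasing, and $\psi(0)=\psi'(0)=0$. It is not identically zero, because $|\phi(\alpha)|\le|\alpha|/t_0+O(1)$ and $\kappa<t_0$. Hence $\psi$ is strictly increasing. As $\alpha\to0$,

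$$\psi(\alpha)=\psi_r\alpha^r(1+o(1)),\qquad\phi(\alpha)=\kappa^{-1}\alpha\,(1+o(1)), \tag{9}$$

with $\psi_r>0$ and $r\ge3$ odd. Take a network from Lemma 4 for this $r$.

We choose constants in the following order, all independently of the network. First comes a small $g>0$, and then a small $\beta>0$. Define $\nu$ and $\rho$ by

$$\psi_r\nu^{r-1}=\beta^2|\omega|/\kappa,\qquad\rho=\psi_r\nu^r. \tag{10}$$

Finally, choose an integer $N$ and $\epsilon>0$ such that $\delta:=\epsilon+1/N\le\beta\rho$.

The coefficients are divided into groups of size $N$. There is one group $\mathcal G_u$ for each vertex $u$, and there are two groups $\mathcal G_{e1},\mathcal G_{e2}$ for each edge $e$. We set $J=J^0+E$.

The matrix $J^0$ is block diagonal. It has a scalar block $t_0$ for each coefficient in a vertex group. It pairs the members of $\mathcal G_{e1}$ with those of $\mathcal G_{e2}$, and gives each pair the $2\times2$ block of Section 3.2.

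The matrix $E$ has zero diagonal. For distinct $i\in\mathcal G$ and $j\in\mathcal G'$, we set $E_{ij}=K_{\mathcal G\mathcal G'}/N$. Here $K$ is the symmetric matrix indexed by groups whose quadratic form is

$$x^{\mathsf T}Kx=-\kappa\sum_ux_u^2+\sum_{e=(v\to u)}\Big[-2\beta\,(x_ux_{e1}+\theta_ex_vx_{e2})+\beta^2\big(\chi_{11}x_u^2+2\theta_e\chi_{21}x_ux_v+\chi_{22}x_v^2\big)\Big], \tag{11}$$

with $\theta_e=c_e\operatorname{sgn}\omega$. The three terms make each vertex group critical, attach the pairs to the ends of their edge, and cancel the reciprocal part of their response.

Let $m^0$ equal $M(\bar a_0,t_0)$ on vertex groups and $\mu_j(\bar a)$ on $\mathcal G_{ej}$. Let $h^0$ equal $\bar a_0+\rho b_u$ on $\mathcal G_u$ and $\bar a_j$ on $\mathcal G_{ej}$. We set $h=h^0+Em^0$.

Only $h$ depends on the biases. Each row of $J$ has $O(N)$ non-zero entries. Its off-diagonal absolute row sums are at most $\kappa+O(\beta)$ on vertex groups and $g+O(\beta)$ on edge groups. Since $\kappa<t_0$, the matrix is diagonally dominant with a uniform margin.

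The analysis below is unaffected by a symmetric perturbation of $J$ with absolute row sums at most $1/N$, or by a perturbation of $h$ with entries at most $1/N$. The entries of $J$ and $h$ come from a finite set of constants, so we can round them to rationals once and for all.

### 3.4 Every Approximate Fixed Point Solves the Network

Take any $\epsilon$-fixed point. All estimates below are uniform in the network and in the fixed point.

**Cavity precisions.** We have $\lambda_i\ge-\epsilon$, so diagonal dominance bounds the smallest eigenvalue of $J+\Lambda$ below by a positive constant. Each row of $E$ has squared Euclidean norm $O(1/N)$. For a block $\mathcal I$ of $J^0$, the Schur complement formula therefore gives

$$(C_{\mathcal I\mathcal I})^{-1}=J^0_{\mathcal I\mathcal I}+\Lambda_{\mathcal I\mathcal I}+O(1/N).$$

It follows that

$$\tau_i^{\mathcal Q}=t_0+O(1/N)\ \text{ on }\mathcal G_u,\qquad\tau_i^{\mathcal Q}=t_1-\frac{g^2}{t_2+\lambda_{i'}}+O(1/N)\ \text{ on }\mathcal G_{e1}, \tag{12}$$

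where $i'$ is the partner of $i$. The symmetric formula holds on $\mathcal G_{e2}$.

**Boundedness and existence.** By (1) and (6),

$$|a_i|\le|h_i|+\epsilon+\Big(\sum_{j\ne i}|J_{ij}|+|J_{ii}-\tau_i^{\mathcal Q}|\Big)\|m\|_\infty .$$

Combine this with (12), the row sums above, and $|m_i|\le|a_i|/\tau_i+O(1)$. For small $g,\beta,\delta$ we get

$$|m_i|\le\tfrac12(1+\kappa/t_0)\|m\|_\infty+O(1).$$

Hence all $m_i$ and $a_i$ are $O(1)$, with a bound that does not depend on $g$.

The same estimates apply to the continuous map

$$(m,\tau)\mapsto\big(M(a,\tau),\ \tau^{\mathcal Q}(\ell(a,\tau))\big),\qquad a=h-Jm+\tau\circ m,$$

where $\tau^{\mathcal Q}(\lambda)$ is given by (1) and $\circ$ is the entrywise product. They show that it preserves a box of the form $\|m\|_\infty\le O(1)$, $|\tau_i-J_{ii}|\le O(g^2+1/N)$. Brouwer's theorem gives an exact fixed point, with $\gamma=(J+\Lambda)m-h$.

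**Edge groups.** Let $x_{\mathcal G}$ be the average of $m-m^0$ over the group $\mathcal G$, and put $x_*=\max_u|x_u|=O(1)$. For $i\in\mathcal G$, equation (1) becomes

$$a_i=h_i^0-(Kx)_{\mathcal G}-(J^0m)_i+\tau_i^{\mathcal Q}m_i+O(\delta). \tag{13}$$

Fix $e=(v\to u)$ and one of its pairs. By (11), (12) and (13), the parameters $z$ of this pair satisfy

$$z=\Phi(z,H_e)+O(\delta),\qquad H_e=\bar a+\beta\,(x_u,\theta_ex_v).$$

By boundedness and $U_j\le1/t_j$, the point $z$ is within $O(g+\beta+\delta)$ of the centre of $\mathcal B$. We fix $g$ small enough for Lemma 5 to hold and for $z$ to lie in $\mathcal B$. From now on, $o(\cdot)$ refers to $\beta\to0$.

The contraction property gives $z=z(H_e)+O(\delta)$. Averaging over the pairs and differentiating $\mu$ at $\bar a$, we obtain

$$\binom{x_{e1}}{x_{e2}}=\mu(H_e)-\mu(\bar a)+O(\delta)=\beta\chi\binom{x_u}{\theta_ex_v}+o(\beta)\,x_*+O(\delta). \tag{14}$$

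**Vertex groups.** By (11), the edge $e=(v\to u)$ contributes

$$\beta x_{e1}-\beta^2(\chi_{11}x_u+\theta_e\chi_{21}x_v)\quad\text{to }-(Kx)_u,$$

$$\beta\theta_ex_{e2}-\beta^2(\theta_e\chi_{21}x_u+\chi_{22}x_v)\quad\text{to }-(Kx)_v .$$

Substitute (14). Up to an error $o(\beta^2)x_*+O(\delta)$, the first contribution is $\beta^2\theta_e\omega x_v=\beta^2|\omega|c_ex_v$ and the second is zero. The edge thus acts in one direction only.

Put $\alpha_u=\rho b_u-(Kx)_u$. By (12) and (13), every $i\in\mathcal G_u$ has $a_i=\bar a_0+\alpha_u+O(\delta)$ and $\tau_i=t_0+O(\delta)$. Therefore $x_u=\phi(\alpha_u)+O(\delta)$. The first term of (11) contributes $\kappa x_u$ to $\alpha_u$. Moving it to the left gives

$$\psi(\alpha_u)=\rho b_u+\beta^2|\omega|\sum_{e=(v\to u)}c_e\,\phi(\alpha_v)+o(\beta^2)\,x_*+O(\delta). \tag{15}$$

The right side is $o(1)$ and $\psi$ is strictly increasing. So $\max_u|\alpha_u|=o(1)$, and (9) applies. Put $\xi=\alpha/\nu$ and divide (15) by $\rho$. Using (10) and $\delta\le\beta\rho$, we find

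$$(1+o(1))\,\xi_u^{\,r}=b_u+\sum_{e=(v\to u)}c_e\,\xi_v+o(1)\,(1+\|\xi\|_\infty).$$

At a vertex where $|\xi_u|$ is largest, this forces $\|\xi\|_\infty\le2$ for small $\beta$. Hence $\xi$ satisfies (7) with error $o(1)$. So does the vector with entries $\kappa x_u/\nu=\xi_u+o(1)$. The latter is computed from the sites in polynomial time, using fixed rational approximations to the constants. For small $\beta$ it is an $\eta$-solution, and Lemma 4 completes the proof of Theorem 3. ∎

## 4 Application to the LRMSSP

### 4.1 The Exact Rule

For comparison, we first bound the number of outer iterations of the double loop algorithm of [2, 3], run without inequality constraints. This is the usual descent argument, with enough control of the variances to reach (6).

Let $D(m,v)$ be the smallest value of $\mathrm{KL}(q\|f)$ over distributions $q$ with mean $m$ and variance $v>0$. The tilted distributions form a regular exponential family, so the minimizer is the tilted distribution with these moments [16]. If its parameters are $(a,\tau)$, then $\partial_mD=a-\tau m$ and $\partial_vD=-\tau/2$. Moreover, $D$ is convex in $(m,m^2+v)$. In moment parameters, the EP energy is

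$$F(m,C)=\frac{\|y-Xm\|^2}{2\sigma^2}+\frac12\operatorname{tr}(JC)+\frac12\log\frac{\prod_iC_{ii}}{\det C}+\sum_iD(m_i,C_{ii}).$$

Each term is non-negative, the third by Hadamard's inequality. No constraints are needed to bound $F$ from below.

Start from $m=0$ and $C=p_sv_sI$, where $F$ equals $F_0=\|y\|^2/(2\sigma^2)+p_sv_s\operatorname{tr}(J)/2$. Write $v_i=C_{ii}$ and mark the previous iterate by a minus sign. Each step minimizes

$$F(m,C)+\sum_i\mathrm{KL}\big(\mathcal N(m_i,v_i)\,\|\,\mathcal N(m_i^-,v_i^-)\big). \tag{16}$$

The terms $\log v_i$ cancel, so (16) is coercive and is convex in $(m,\,C+mm^{\mathsf T})$.

Let $(a_i,\tau_i)$ be the tilted parameters at the minimizer, so that $m_i=M_f(a_i,\tau_i)$ and $v_i=V_f(a_i,\tau_i)$. Stationarity in $C$ gives $C^{-1}=J+\Lambda$ with $\lambda_i=1/v_i^--\tau_i$. Put $\gamma=C^{-1}m-h$ and $\Delta_i=1/v_i-1/v_i^-$. Stationarity in $m$ and (1) then give

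$$\tau_i^{\mathcal Q}-\tau_i=\ell_f(a_i,\tau_i)-\lambda_i=\Delta_i,\qquad a_i^{\mathcal Q}-a_i=\Delta_im_i+\frac{m_i-m_i^-}{v_i^-}. \tag{17}$$

Let $T=\max_iJ_{ii}$. If $\tau_i\ge T$, then $\Delta_i\le0$ and so $v_i\ge v_i^-$. Otherwise $v_i\ge\underline v$ by (5). By induction, all variances stay above $\underline v$.

The energy never increases, so $D(m_i,v_i)\le F_0$. We have $\mathbb E_q[w^2/(4v_s)]\le\mathrm{KL}(q\|f)+\log\mathbb E_fe^{w^2/(4v_s)}$, and the last expectation is at most $\sqrt2$. Therefore $m_i^2\le4v_s(F_0+1)$.

Each step lowers $F$ by at least the sum of divergences in (16). Among the first $k$ steps there is thus one for which this sum is at most $F_0/k$. When $F_0/k\le1$, that step has $|v_i/v_i^--1|=O(\sqrt{F_0/k})$ and $(m_i-m_i^-)^2\le2v_i^-F_0/k$. All the errors in (17) are then $O\big((1+F_0)/(\underline v\sqrt k)\big)$. Consequently, an $\epsilon$-fixed point of the exact rule appears within

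$$O\big((1+F_0)^2/(\underline v\,\epsilon)^2\big) \tag{18}$$

steps, for $\epsilon\le 1$ and with a constant that depends only on $v_s$.

### 4.2 The Clipped Rule

*Proof of Theorem 1(b).* The claim for the exact rule is (18). Suppose that $\sigma>\sigma_c$, and take $\epsilon\le\tau_c-\sigma^{-2}$. An $\epsilon$-fixed point of the exact rule has $\tau_i\le J_{ii}+\epsilon\le\tau_c$. Hence $\ell_f(a_i,\tau_i)\ge0$, which is trivial if $\tau_i\le0$. The same sites therefore form an $\epsilon$-fixed point of the clipped rule. ∎

*Proof of Theorem 1(a).* Take $t_0=t_1=t_2=\sigma^{-2}>\tau_c$, which corresponds to unit-norm columns. Positivity follows from (2). The function $V_f(\cdot,t_0)$ exceeds $1/t_0$ somewhere and tends to $s<1/t_0$. So it attains its maximum, and the gain condition holds.

The derivative $\partial_aV_f(\cdot,t_0)$ has isolated zeros. We can therefore choose $\bar z_1$ with $\ell_f<0$ and $\partial_aV_f\ne0$. Since $\ell_f\to1/v_s>\lambda_0$ as $|a|\to\infty$, we can also choose $\bar z_2$ with $\ell_f>\lambda_0$ and $\partial_aV_f\ne0$. Then $\partial_aV(\bar z_1)=0$ and $\partial_aV(\bar z_2)\neq0$, while $B(\bar z_1)\ne0$ by (3). This is non-reciprocity, and Theorem 3 gives hardness.

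For membership in PPAD, let $J\succ0$ be arbitrary. For $m\in\mathbb R^d$ and $\tau\in\prod_i[0,J_{ii}]$, put $a=h-Jm+\tau\circ m$ and

$$R_i=a_i-(\tau_i+1/v_s)M_f(a_i,\tau_i)=(1-\pi_i)a_i .$$

By (2), $R$ is bounded uniformly in $a$. The map

$$(m,\tau)\mapsto\big((J+I/v_s)^{-1}(h-R),\ \tau^{\mathcal Q}(\ell(a,\tau))\big)$$

therefore preserves an explicit box. Its first component equals $m$ exactly when $m=M_f(a,\tau)$. The map can be evaluated to any precision in polynomial time, and its Lipschitz constant is at most exponential in the input length. Finding a point that such a map moves by at most a prescribed amount is in PPAD [11, 17]. For an exponentially small amount, this yields an $\epsilon$-fixed point. ∎

The hard designs can be almost orthonormal. In the construction, the absolute row sums of $X^{\mathsf T}X-I$ are at most about $\sigma^2\kappa$, which is $O(1/\log(1/\sigma))$ by (4).

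They can also be made underdetermined. Append polynomially many copies of one new unit column, orthogonal to the others, with target zero. This adds an independent block, which has a fixed point with zero means and equal site precisions. Hardness thus persists for $n\le d^{\,c}$, for any fixed $c>0$.

The hardness proof uses only (3), the growth bound on $M_f$, analyticity, and the fact that the limits of $V_f$ at $\pm\infty$ are below $1/\tau$. These properties hold for every compactly supported prior, and for every finite mixture of Gaussians and atoms. For all such priors, clipping at zero is hard whenever $f*\mathcal N(0,\sigma^2)$ is not log-concave.

### 4.3 Other Ways of Enforcing Positivity

*Proof of Theorem 2(a).* Positivity holds, and gain holds at any $t_0>\tau_c$. Suppose that non-reciprocity fails. Choose a point of smoothness of $\ell$ at which $\partial_aV_f\ne0$, and let $c=\partial_aV/\partial_aV_f$ at that point. By (3), we have $\partial_aV=c\,\partial_aV_f$ at every point of smoothness. By continuity, $V-cV_f$ is a function of $\tau$ alone.

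Since $0<V\le1/\tau$, it follows that

$$|c|\,\tau\big(\sup\nolimits_aV_f-\inf\nolimits_aV_f\big)\le1\quad\text{for all }\tau>0 .$$

By (4), $c=0$. Then $\ell$ does not depend on $a$, contrary to the hypothesis. So Theorem 3 applies. ∎

*Proof of Theorem 2(b).* The map $\tau\mapsto\tau^{\mathcal Q}(\ell(\tau))$ depends only on $J$ and preserves the box $\prod_i[\lambda_{\min}(J),J_{ii}]$. Take a fixed point $\tau$, put $\lambda=\ell(\tau)$, and define

$$\Psi(m)=\frac{\|y-Xm\|^2}{2\sigma^2}+\sum_i\min_{v>0}\big[D(m_i,v)+\tau_iv/2\big].$$

Then $\Psi\ge0$ and $\Psi(0)\le F_0$. Let $a_i$ solve $M_f(a_i,\tau_i)=m_i$. The $i$-th summand has derivative $a_i-\tau_im_i$ and second derivative $1/V_f-\tau_i\in[-T,1/\underline v]$. By (1), $\partial_i\Psi=a_i-a_i^{\mathcal Q}$ when $\gamma=(J+\Lambda)m-h$. Gradient descent from $0$ reaches $\|\nabla\Psi\|\le\epsilon$ in $O\big((\|J\|+1/\underline v)F_0/\epsilon^2\big)$ steps, and this gives (6). ∎

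### 4.4 Consequences for Energy Functions

Theorems 1 and 2 also restrict slowly convergent algorithms. Consider a method with states of polynomial length, a polynomial-time computable energy, and a polynomial-time update that either lowers the energy or returns an $\epsilon$-fixed point. Such a method would place the problem in the local search class PLS. For a hard rule this would imply $\mathrm{PPAD}\subseteq\mathrm{PLS}$, and hence $\mathrm{PPAD}=\mathrm{CLS}$ [18].

Lemma 5 gives an unconditional statement as well. Already for $d=2$, the means of clipped EP are not the gradient, with respect to $h$, of any approximation to the log partition function.

This is compatible with the descent property proved for PC-EP in [10]. The correspondence between stationary points of that method and EP solutions holds when no constraint is active. If the floor on site $i$ is the only active constraint there, the outer step of PC-EP imposes $\tau_i+\lambda_i=1/V_f(a_i,\tau_i)$. A strictly clipped site has $\tau_i+\lambda_i>1/V_f(a_i,\tau_i)$ instead. PC-EP thus retains an energy by solving different equations, and Theorem 1 shows that, unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$, some such change is unavoidable.

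## 5 Conclusions

A site update for the LRMSSP might be asked to match means, to keep precisions non-negative, to adapt the variances to the targets, and to have efficiently computable fixed points. We have shown that no piecewise smooth rule has all four properties, unless PPAD is solvable in polynomial time. Exact EP gives up positivity, and the rules of Theorem 2(b) give up adaptive variances. Clipped EP gives up tractability, exactly at the noise level where the smoothed prior stops being log-concave.

These are worst-case results. They hold on a neighbourhood of the constructed data, but the accuracy $\epsilon$ is a very small constant, and we make no claim about targets sampled from the model. The upper bound for exact EP counts convex programs rather than bit operations. Methods that skip negative updates, or that pool variances across sites, are not rules in our sense and are not covered.
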